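\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[mathscr]{eucal}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\ii}{\vec{\imath}}
\newcommand{\jj}{\vec{\jmath}}
\newcommand{\kk}{\vec{k}}
\newcommand{\uu}{\vec{u}}
\newcommand{\mm}{\vec{m}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\spr}[2]{\langle #1;#2\rangle}
\newcommand{\ff}[2]{\mathbf{II}_{#1}[#2]}
\newcommand{\pr}{\mathbf{pr}}
\newcommand{\pf}{\noindent{\bf Proof:}\;}
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{Compass-Free 3D Navigation of a Nonholonomic Robot for a Scan of Smooth Surfaces of Any Genus under Curvature or Clearance Conditions}
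\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Inspection of hulls, tanks, reefs, and other 3D structures requires a robot to approach an unknown surface and pass near each of its points at a prescribed distance. We study this task for a robot with a constant speed and a minimal turning radius $R$, which is the usual model of a fixed-wing aircraft or a torpedo-like vehicle.

Coverage path planning is surveyed in \cite{GC13,Shen26}. The closest work to ours is that of Matveev, Ovchinnikov, and Savkin \cite{MOS16,MOS17}. Their reactive law makes the robot spiral around the surface, using a vertical direction, the altitude, and the horizontal distance to the body. Their main result \cite[Theorem~5.1]{MOS16} guarantees safe repeated scans if the normal to the surface is nowhere vertical, the horizontal equidistant curves have curvature below $1/R$, and two disks of radius $R$ attached to the initial state fit in the operational zone. The first condition makes the scanned piece a topological cylinder and excludes every closed surface.

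The later treatment of moving isosurfaces in \cite{MM20} also rests on a distinguished direction and a range of altitudes. No such direction is used in \cite{MS18}, but there the robot sees a patch of a tunnel wall, and its goal is to advance rather than to cover. Ergodic control \cite{MM11} has been extended to unknown surfaces \cite{Ergo26} for a manipulator that reconstructs the surface by touch. We know of no coverage guarantee for an unknown closed surface and a robot of bounded turning rate that measures only its distance to the body.

This paper gives such guarantees, with bounds on the time needed to pass within $\ve$ of every point of the equidistant surface $S$. Throughout, the body is $C^3$-smooth, the nearest point is unique in the operational zone, the measurements are exact and can be sampled arbitrarily often, and the roll rate is bounded. There are three results.

First, in the setting of \cite{MOS16}, we obtain the conclusion of its main theorem without measuring the vertical direction. The two initial disks are replaced by a single arc (two arcs for a head-on start).

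Second, with the altitude feedback replaced by random numbers, the same law scans a closed surface of any genus using the Euclidean distance alone. Here all normal curvatures of the equidistant surfaces in the zone must be below $1/R$, and an initial arc must again fit in the zone. The robot converges to $S$, covers it uniformly with respect to area, and keeps no map. Its expected scan time is within a factor $(2+o(1))\ln(1/\ve)$ of a lower bound valid even for a robot that knows the surface.

Third, we drop all restrictions on the curvature of convex parts. Suppose that a ball of radius greater than $R$ can roll over the free side of $S$, that the robot itself does not roll, and that its initial state obeys an explicit inequality. Then a deterministic range-only controller scans $S$ in time $O(\ve^{-3/2})$. The time is $O(\ve^{-1})$ if every point of $S$ has \emph{at least one} direction of normal curvature below $1/R$ in absolute value. No motion can beat the order $\ve^{-1}$, and none can beat $\ve^{-3/2}$ if at some point all directions have curvature above $1/R$. So the optimal order is found, except in the case of equality, which we leave open. This controller is not purely reactive: it leaves $S$ between passes and stores a bounded number of reals and a few counters.

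Several ingredients are borrowed. The relay on a combination of the distance and its rate, the altitude relay, and the split of the control between them come from \cite{MTS11,MOS16}. Recovering a gradient from small oscillations is the idea of extremum seeking \cite{CSGK09}. The use of volume preservation for controllability goes back to \cite{Lobry74}; see \cite{CS05} for curves on surfaces and \cite{BH12} for randomly switched flows. Arc--segment--arc paths are due to Dubins \cite{Dubins57}, and cells of size $\sqrt{\ve}\times\ve$ play the role of the beads in \cite{SFB08}.

Section~\ref{s.setup} poses the problem. Section~\ref{s.ass} gives lower bounds and assumptions. The control laws and main results are in Section~\ref{s.law}, the proofs in Sections~\ref{s.pf1} and~\ref{s.pf2}, and examples in Section~\ref{s.ex}.

\section{Description of the Robot and Setup of the Two Scan Problems}
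\label{s.setup}
As in \cite{MOS16}, the position $\rr$ and unit heading $\ii$ obey
\begin{equation}
\label{model}
\dot{\rr}=v\ii,\qquad \dot{\ii}=\uu,\qquad \spr{\uu}{\ii}=0,\qquad \|\uu\|\le\ub,\qquad R:=v/\ub .
\end{equation}
The orthonormal body frame $(\ii,\jj,\kk)$ spins about $\ii$ at a roll rate $\omega(t)$. This is a measurable function with $|\omega|\le\overline{\omega}$, which the robot neither measures nor controls. The controller has a clock and assigns the components of $\uu$ along $\jj$ and $\kk$. As in \cite{MOS16}, the time derivative of a measured quantity is available.

The unknown body $D$ is a compact $3$-dimensional $C^3$-manifold with boundary. The desired distance $d_0$ and the safety margin $\dsafe\in(0,d_0)$ are given. A motion is \emph{safe} if $d\ge\dsafe$ at all times. The meaning of $d$ depends on the scenario.

In the \emph{layer scenario}, which is that of \cite{MOS16}, a unit vector $\vec h$ defines the altitude $h$, and $d$ is the distance to $D$ within the horizontal plane of the robot. The target $B$ is a connected piece of $\partial D$ between the altitudes $h_-<h_+$. The robot measures $d$ and $h$. Unlike in \cite{MOS16}, it has no access to $\vec h$. The objective is that of \cite[Definition~4.3]{MOS16}, which we restate.

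\begin{define}
\label{d.spiral}
A safe motion is a \emph{repeated spiralling scan with vertical speed} $\eta_\ast$ if there are times $0<t_0^-<t_0^+<t_1^-<\dots$ tending to $\infty$ such that:
\begin{enumerate}[{\bf i.}]
\item on $[t_k^-,t_k^+]$, the altitude traverses $[h_-,h_+]$, and the maximum of $|d-d_0|+|\dot d|+|\dot h-\eta_k|$, where $\eta_k=\pm\eta_\ast$, tends to $0$ as $k\to\infty$;
\item the intervals $(t_k^+,t_{k+1}^-)$ have bounded lengths, and $h\notin[h_-,h_+]$ on them.
\end{enumerate}
\end{define}

In the \emph{closed scenario}, $B$ is an entire connected component of $\partial D$. No direction is distinguished, $d$ is the Euclidean distance to $D$, and the robot measures only $d$. Let $\nu_b$ be the unit normal at $b\in B$ pointing out of $D$, and put $S:=\{b+d_0\nu_b:b\in B\}$.

\begin{define}
A part of a motion is an $\ve$-\emph{scan} if it passes within $\ve$ of every point of $S$. The least $s$ for which the motion on $[t,t+s]$ is an $\ve$-scan is denoted by $\mathsf T_\ve(t)$.
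\end{define}

Under Assumption~\ref{a.reg} below, the nearest point of $B$ is a Lipschitz function of $\rr$ near $S$. So during an $\ve$-scan, this point passes within $O(\ve)$ of every point of $B$, as is required of a full scan in \cite[Definition~4.1]{MOS16}.

\section{Notations, Necessary Conditions, and Assumptions of the Analysis}
\label{s.ass}
Let $\dsafe\le d_-<d_0<d_+$ and $\Delta_h>0$.

\begin{assumption}
\label{a.reg}
In the closed scenario, there is $L>d_+$ such that for every $b\in B$, the open ball of radius $L$ centered at $b+L\nu_b$ misses $D$. The operational zone is $Z:=\{b+s\nu_b:b\in B,\ d_-\le s\le d_+\}$.

In the layer scenario, $B$ is extended to the altitudes $[h_--\Delta_h,h_++\Delta_h]$, and $Z$ is the adjoining part of the free space with these altitudes and $d_-\le d\le d_+$. The normal to $B$ is nowhere vertical. Every $\rr\in Z$ has a unique horizontally nearest point $b$ of $D$, this point is on $B$, and $\rr$ is not the center of curvature of the horizontal slice at $b$.
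\end{assumption}

The second part lists the regularity that is used throughout the zone in \cite{MOS16}. In both scenarios, the nearest point $b$ is a $C^2$ function of $\rr$ near $Z$ by the implicit function theorem. The gradient $\nabla d$ equals $\nu_b$, divided in the layer scenario by the length of its horizontal part. So $d$ is of class $C^3$ near $Z$. In the closed scenario, this holds in the whole tube $\mathscr U:=\{b+s\nu_b:0<s<L\}$, and $S$ is a compact connected $C^3$ surface.

We use the following notations; all but the first refer to the closed scenario.
\begin{itemize}
\item $\ff{\rr}{V}:=\spr{\nabla^2d(\rr)V}{V}$. For a unit vector $V\perp\nabla d$, this is the normal curvature of the level surface of $d$ or, for horizontal $V$ in the layer scenario, the curvature of the horizontal level curve;
\item $A$, $K$, $\nu=\nabla d$ --- the area, Gaussian curvature, and unit normal of $S$;
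\item $M:=\{(p,e):p\in S,\ \|e\|=1,\ e\perp\nu(p)\}$ --- the unit tangent bundle of $S$;
\item $\pr(\rr):=\rr-(d-d_0)\nabla d$ --- the projection of $\mathscr U$ onto $S$;
\item $\Pi(\rr,\ii):=(\pr(\rr),e)\in M$, where $e$ is the normalized component of $\ii$ orthogonal to $\nabla d$;
\item $k_\ast:=\max_{p\in S}\min_{e:(p,e)\in M}|\ff{p}{e}|$.
\end{itemize}
By \eqref{model}, any $C^2$ function $f$ of the position satisfies
\begin{equation}
\label{ddot}
\dot f=v\spr{\ii}{\nabla f},\qquad \ddot f=v\spr{\uu}{\nabla f}+v^2\spr{\nabla^2f\,\ii}{\ii}.
\end{equation}

The next bounds hold whatever the robot knows about $D$.

\begin{lemma}
\label{l.lower}
Let Assumption~{\rm\ref{a.reg}} hold in the closed scenario, and let $\ve\to0$.
\begin{enumerate}[{\bf i)}]
\item Every $\ve$-scan on a time interval lasts at least $(1-o(1))A/(2v\ve)$.
\item If $Rk_\ast>1$, it lasts at least $c\,\ve^{-3/2}$, where $c>0$ depends only on $S$, $v$, and $R$.
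\end{enumerate}
\end{lemma}
\pf i) Cut the path into pieces of length $\lambda=\ve^{2/3}$, the last one possibly shorter. Each piece stays within $\lambda^2/(2R)=o(\ve)$ of a segment of length $\lambda$. Project the points of $S$ that are within $\ve$ of the piece onto the tangent plane at one of them. This map is injective, has Jacobian $1-o(1)$, and takes values within $(1+o(1))\ve$ of a segment of length at most $\lambda$. So a piece covers an area of at most $(2+o(1))\ve\lambda$, and i) follows.

ii) At some $p\in S$, all numbers $\ff{p}{e}$ exceed $1/R$ in absolute value, and so they have a common sign. Put $y:=\pm(d-d_0)$ with this sign. By \eqref{ddot}, there are $\varrho,c_1>0$ such that $\ddot y\ge c_1$ whenever $\|\rr-p\|\le3\varrho$ and $|\dot y|\le c_1$.

Cut the path into pieces of length $\varrho$, and consider one that comes within $2\varrho$ of $p$. It splits into at most three consecutive parts, with $\dot y<-c_1$, $|\dot y|\le c_1$, and $\dot y>c_1$. The time during which $|y|\le2\ve$ is $O(\ve)$ on the outer parts and $O(\sqrt\ve)$ on the middle one, where $\ddot y\ge c_1$.

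Choose at least $c_2\ve^{-2}$ points of $S$ within $\varrho$ of $p$ and at least $5\ve$ apart. The robot spends at least $\ve/v$ time units in the $2\ve$-ball about each of them. These balls are disjoint, and $|y|\le2\ve$ in them. Their total time is at least $c_2/(v\ve)$, so the number of pieces is at least of order $\ve^{-3/2}$. \epf

The remaining two assumptions are needed only for the reactive law.

\begin{assumption}
\label{a.curv}
$R\,|\ff{\rr}{e}|<1$ for all $\rr\in Z$ and all unit $e\perp\nabla d(\rr)$. In the layer scenario, only horizontal $e$ are considered.
\end{assumption}

In the layer scenario, this is the curvature condition of \cite[Assumption~3.3]{MOS16}.

We define a unit \emph{steering vector} $\mm\perp\ii$. In the closed scenario, it is the normalized component of $\nabla d$ orthogonal to $\ii$. In the layer scenario, $\mm:=\varkappa\,\vec h\times\ii/\|\vec h\times\ii\|$, where the sign $\varkappa=\pm1$ is fixed for the whole motion. The \emph{pull-out arc} is traced from the initial state under the control $\uu=-\ub\,\sgn[\dot d(0)]\,\mm$ until $\dot d$ vanishes. It is a single point if $\dot d(0)=0$.

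\begin{assumption}
\label{a.in}
The pull-out arc lies in the interior of $Z$. In the closed scenario, $|\dot d(0)|<v$. In the layer scenario, the initial heading is horizontal, and the arc is taken for each $\varkappa$ such that $\spr{\mm}{\nabla d}\ge0$ initially.
\end{assumption}

There is only one such $\varkappa$ unless the heading is normal to the slice. In the layer scenario, the arc is a part of the boundary of one of the two initial disks of \cite{MOS16}. So Assumption~3.4 of that paper implies Assumption~\ref{a.in}.

Along the arc, write $\dot d=v\sin\beta$ and $\spr{\mm}{\nabla d}=\cos\beta$, with $|\beta(0)|\le\pi/2$. The Hessian of a distance function annihilates its gradient; in the layer scenario, we apply this in the horizontal plane. Hence \eqref{ddot} gives
\begin{equation}
\label{beta}
\dot\beta=\spr{\uu}{\mm}+v\,\ff{\rr}{e}\cos\beta ,
\end{equation}
where $e$ is one of the vectors from Assumption~\ref{a.curv}. Thus $\beta$ moves to $0$ at a rate bounded away from zero.

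\section{The Proposed Control Laws and the Main Results}
\label{s.law}
Both laws use a \emph{probe}. Put $T:=1/(2\ub)$ and let $0<\tau\le T$. The probe applies the controls $\ub\jj$, $-\ub\jj$, $\ub\kk$, $-\ub\kk$ in turn, each for the time $\delta:=\tau^2/(8T)$. Let $f$ be $d$ or $h$, and let $I_1,\dots,I_4$ be the increments of $\dot f$ over the four pulses. The frame, $\nabla f$, and $\nabla^2f$ change by $O(\delta)$ during the probe, so \eqref{ddot} yields
\begin{equation}
\label{probe}
\nabla f=\frac{\dot f}{v}\,\ii+\frac{I_1-I_2}{2v\ub\delta}\,\jj+\frac{I_3-I_4}{2v\ub\delta}\,\kk+O(\tau^2),\qquad
\spr{\nabla^2f\,\ii}{\ii}=\frac{I_1+I_2}{2v^2\delta}+O(\tau^2).
\end{equation}
A hat marks an estimate obtained by dropping these remainders.

\subsection{The Reactive Law}
For an integer parameter $N$, the \emph{epoch} $[nT,(n+1)T)$, $n\ge0$, is divided into \emph{cycles} of length
\begin{equation}
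\label{tau}
\tau=\frac{T}{N(n+1)^2}.
\end{equation}
A cycle consists of a probe and a \emph{hold}. During the hold, the body-frame components of the following control are frozen:
\begin{equation}
\label{law}
\uu=-\sqrt{\ub^2-u_\bot^2}\;\sgn(\sigma)\,\hat m+u_\bot\,\xi\;\hat m\times\ii,\qquad \sigma:=\dot d+\gamma(d-d_0).
\end{equation}
Here $u_\bot$ and $\gamma$ are parameters, $\sgn0:=1$, and all signs are sampled at the start of the cycle. Only the choice of $\xi\in[-1,1]$ remains.

In the closed scenario, $\xi$ is drawn once per epoch, independently and uniformly from $[-1,1]$.

In the layer scenario, $\varkappa$ is chosen after the first probe so that $\spr{\hat m}{\widehat{\nabla d}}\ge0$, and $\xi:=\varkappa\sgn(\dot h-\eta)$. The command $\eta=\pm\eta_\ast$ initially points to the altitude $(h_-+h_+)/2$. It becomes $-\eta_\ast$ when a sample shows $h>h_+$, and $\eta_\ast$ when a sample shows $h<h_-$. We require
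\begin{equation}
\label{eta}
v-\sqrt{v^2-\eta_\ast^2}<u_\bot\min\{\Delta_h;\,(h_+-h_-)/2\},
\end{equation}
which holds for all small $\eta_\ast$.

\begin{theorem}
\label{t.react}
Let Assumptions~{\rm\ref{a.reg}} and~{\rm\ref{a.curv}} hold, and let $Q_{\rm in}$ be a compact set of initial states satisfying Assumption~{\rm\ref{a.in}}. There is $a_0>0$ with the following property. Let $u_\bot,\gamma\in(0,a_0)$ and, in the layer scenario, let $\eta_\ast\in(0,a_0)$ obey \eqref{eta}. Then for all large enough $N$ and all initial states in $Q_{\rm in}$:
\begin{enumerate}[{\rm(i)}]
\item The robot stays in $Z$, and $|d-d_0|+|\dot d|\le C(1+t)^{-2}$ with a nonrandom constant $C$.
\item In the layer scenario, the heading is never vertical, and the motion is a repeated spiralling scan with vertical speed $\eta_\ast$.
\item In the closed scenario, almost surely $\frac1t\int_0^t\varphi[\rr(s)]\,ds\to\frac1A\int_S\varphi\,dA$ as $t\to\infty$ for every continuous $\varphi$. Moreover,
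\begin{equation}
\label{cover}
\sup_{t\ge0}\mathbb E\,\mathsf T_\ve(t)\le(1+o(1))\,\frac{A}{v\ve}\ln\frac1\ve\qquad\text{as }\ve\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

Claim (ii) is the conclusion of \cite[Theorem~5.1]{MOS16}. In (iii), one controller serves all $\ve$, and the leading term of the bound depends on the surface only through its area.

\subsection{The Law with the Optimal Order of the Scan Time}
Consider the closed scenario with $\omega\equiv0$, and suppose that Assumption~\ref{a.reg} holds with a known $L>d_0+R$. Without roll, the robot can fly any concatenation of arcs and segments specified in its current frame. The cycle length $\tau$ is now constant. The other parameters are $\ell_0,\Delta>0$ and integers $n_w,J$. There are four maneuvers.

\emph{Landing.} After a probe, let $\hat\nu$ be the normalized estimate of $\nabla d$. In a plane through $\rr$ parallel to $\ii$ and $\hat\nu$, take the unit vector $\hat m\perp\ii$ with $\spr{\hat m}{\hat\nu}\ge0$. Let $C_1$ and $C_2$ be the circles of radius $R$ in this plane centered at $\rr+R\hat m$ and $\hat p+R\hat\nu$, where $\hat p:=\rr-(d-d_0)\hat\nu$. The robot follows $C_1$, an outer common tangent, and then $C_2$ in the same sense, up to $\hat p$. The tangent is omitted if $C_1=C_2$.

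\emph{Pivot through $\vartheta\in[-\pi,\pi]$.} Put $\rho:=L-d_0>R$, and fix an integer $n_\rho$ with $\rho\cos\frac{\pi}{2n_\rho}\ge R$. After a probe, take the sphere of radius $\rho$ centered at $\rr+\rho\hat m$. Regard $\rr$ as its pole, and count longitudes from $\ii$ about $\hat m$. The robot follows the zero meridian to the equator. Then it flies over the opposite hemisphere along the half-circle that meets the equator at right angles at the longitudes $0$ and $\pi+\vartheta/n_\rho$. This half-circle has radius $\rho\cos\frac{\vartheta}{2n_\rho}\ge R$. Finally, it follows a meridian back to the pole, where its heading has turned through $\vartheta/n_\rho$. This loop is flown $n_\rho$ times, with longitudes counted from the current heading.

\emph{Hop of length $s\in[0,\ell_0]$.} The robot flies straight for the distance $s$ and lands, recording the lengths of the three pieces of the landing. To \emph{undo} the hop, it starts near the end point with the opposite heading and probes. Then it flies the three pieces in reverse order in the plane of $\ii$ and $\hat m$, turning in the sense from $\ii$ to $\hat m$, and ends with a straight flight of length $s$.

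\emph{Sweep.} The robot probes, and does nothing more if the estimate of $|\ff{\rr}{\ii}|$ exceeds $1/R-3\Delta$. Otherwise it performs the following twice: a \emph{pass}, which is the law \eqref{law} with $\gamma=u_\bot=0$ applied for the time $\ell_0/v$, and a pivot through $\pi$.

A \emph{letter} $(\vartheta,s)$ is a pivot through $\vartheta$ followed by a hop of length $s$. A \emph{word} is a sequence of letters. An \emph{excursion} along a word consists of:
\begin{enumerate}[1.]
\item a landing, followed by the letters of the word and possibly a sweep;
\item a pivot through $\pi$;
\item for each letter $(\vartheta,s)$ in reverse order, undoing its hop and pivoting through $-\vartheta$;
\item a pivot through $\pi$.
\end{enumerate}
Let $G(j,j')$ be the set of letters with $\vartheta\in\frac{2\pi}{j}\mathbb Z$ and $s\in\frac{\ell_0}{j'}\mathbb Z$. Let $\mathscr W$ be the set of all words of $n_w$ letters from $G(n_w,n_w)$. A \emph{round} consists of one excursion for every word of $\mathscr W$ extended by every admitted last letter. In a \emph{slow round}, the last letter runs over $G(J,\lceil\sqrt J\rceil)$ and there are no sweeps. In a \emph{fast round}, it runs over the letters $(\vartheta,0)$ with $\vartheta\in\frac{2\pi}J\mathbb Z$, and each excursion includes a sweep. The controller repeats rounds of one type forever.

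\begin{theorem}
\label{t.opt}
In the closed scenario, let $\omega\equiv0$ and let Assumption~{\rm\ref{a.reg}} hold with $L>d_0+R$. Suppose that initially $\rr\in\mathscr U$ and
\begin{equation}
\label{init}
\sqrt{(L-d)^2+R^2-2R(L-d)\sqrt{1-\dot d^2/v^2}}+R<L-\dsafe .
\end{equation}
There are $\ell_0,\Delta,n_w$, and $C$ such that the following claims hold for all small enough $\ve$, with $J:=\lceil C/\ve\rceil$ and any $\tau\le T/J^3$.
\begin{enumerate}[{\rm(i)}]
\item With slow rounds, the motion is safe, and every round is an $\ve$-scan of duration $O(\ve^{-3/2})$.
\item If $Rk_\ast<1$, then with fast rounds, the motion is safe and every round lasts $O(\ve^{-1})$. The passes of any round form an $\ve$-scan, and $|d-d_0|+|\dot d|=O(\tau)$ on them.
\end{enumerate}
\end{theorem}

By Lemma~\ref{l.lower}, the order in (ii) is optimal, and so is the order in (i) if $Rk_\ast>1$. We make no claim about the constants, which include the size of $\mathscr W$.

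\section{Convergence of the Reactive Law}
\label{s.pf1}
\subsection{Regulation of the Distance and Altitude}
We start with a fact about sampled relays. Below, $\tau$ is the length of the current cycle.

\begin{lemma}
\label{l.relay}
Let $\sigma(t)$ be $C$-Lipschitz on successive cycles starting at the times $t_k$, and let $\dot\sigma\,\sgn\sigma(t_k)\le-c<0$ on their holds. If the cycles are short enough, then
\begin{equation}
\label{relay}
|\sigma(t_{k+1})|\le\max\{|\sigma(t_k)|-c\tau/2;\ C\tau\}.
\end{equation}
Once $\sigma=O(\tau)$, this remains true, both for constant $\tau$ and for \eqref{tau} with large $N$.
\end{lemma}
\pf The probe lasts $O(\tau^2)$, so $[\sigma(t_{k+1})-\sigma(t_k)]\sgn\sigma(t_k)\in[-C\tau,-c\tau/2]$. This gives \eqref{relay} and the claim for constant $\tau$. Under \eqref{tau}, the decrements in \eqref{relay} sum to $cT/2$ over an epoch, which exceeds $O(\tau)$ for large $N$. So $|\sigma|\le C\tau$ at the end of each complete epoch. It remains to note that $\tau$ drops by a factor of at most $4$ between epochs. \epf

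\noindent{\bf Proof of (i) and (ii) in Theorem~\ref{t.react}.}
\emph{The altitude in the layer scenario.} Put $\dot h=v\sin\alpha$ and $\eta_\ast=v\sin\alpha_\ast$. The vector $-\varkappa\,\mm\times\ii$ is the normalized component of $\vec h$ orthogonal to $\ii$, and $\dot\alpha$ is the component of $\uu$ along it. By \eqref{probe} and \eqref{law}, on the holds
\begin{equation}
\label{alpha}
\dot\alpha=-u_\bot\sgn\big[\alpha(t_k)-\arcsin(\eta/v)\big]+O(\tau),
\end{equation}
whatever $\sigma$ is. Since $\alpha(0)=0$, it follows that $|\alpha|\le\alpha_\ast+O(1/N)$. So the heading is never vertical.

Changing $|\alpha|$ from $0$ to $\alpha_\ast$, or back, at the rate $u_\bot$ changes $h$ by $v(1-\cos\alpha_\ast)/u_\bot$. By \eqref{eta} and Lemma~\ref{l.relay}, for large $N$ the relation $\dot h=\eta+O(\tau)$ is established before the first switch of $\eta$, and $h$ always stays in $(h_--\Delta_h,h_++\Delta_h)$.

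Suppose that the robot rises through $h_+$ at a time $t^+$ with $\alpha=\alpha_\ast+O(\tau)$. The command is reversed within one cycle. Until the next switch, \eqref{alpha} and Lemma~\ref{l.relay} give
\[
\alpha=\max\{\alpha_\ast-u_\bot(t-t^+);\,-\alpha_\ast\}+O(\tau),
\]
with $\tau$ taken at $t^+$. Without the remainder, $h-h_+$ would be positive for $0<t-t^+<2\alpha_\ast/u_\bot$ and would vanish at the ends of this interval with the slopes $\pm\eta_\ast$. So the robot stays above $h_+$ for the time $2\alpha_\ast/u_\bot+O(\tau)$ and then descends to $h_-$ with $\dot h=-\eta_\ast+O(\tau)$. The turn at $h_-$ is symmetric. Since $\tau\to0$, claim (ii) will follow from (i).

\emph{The sliding region.} We return to both scenarios. Consider the states with $\rr\in Z$, $|\dot d|\le\varsigma$ and, in the layer scenario, $|\dot h|\le\varsigma$. For small $\varsigma$, the quantity $|\spr{\mm}{\nabla d}|$ is close to $1$ on them, so $\spr{\mm}{\nabla d}$ cannot change sign there. Let $\mathscr N$ be the part where it is positive. By \eqref{ddot} and Assumption~\ref{a.curv}, we can fix $\varsigma,c>0$ such that on holds in $\mathscr N$,
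\begin{equation}
\label{slide}
\dot\sigma\,\sgn\sigma(t_k)\le-v\ub\spr{\mm}{\nabla d}+v^2|\ff{\rr}{\ii}|+O(a_0+\tau)\le-c
\end{equation}
whenever $a_0$ and $1/N$ are small. We also take $a_0<\varsigma/2$ and $a_0(d_+-d_-)<\varsigma/2$.

\emph{Reaching it.} Fix a state in $Q_{\rm in}$. We claim that for all nearby initial states and small $a_0$ and $1/N$, the robot gets to a state in $\mathscr N$ with $\sigma=O(\tau)$ in bounded time, without leaving the interior of $Z$.

If $\dot d=0$ at the fixed state, the motion starts in $\mathscr N$ with small $|\sigma|$. By \eqref{relay} and \eqref{slide}, $\sigma$ becomes $O(\tau)$ in a time that is too short to leave $\mathscr N$ or the interior of $Z$.

Otherwise, prolong the pull-out arc slightly within the interior of $Z$. By \eqref{beta}, $\dot d$ changes sign exactly once on the prolonged arc, at a point where $\spr{\mm}{\nabla d}=1$. In the layer scenario, \eqref{probe} shows that the chosen $\varkappa$ is one of those admitted for the fixed state. Also, $\sgn\sigma(0)=\sgn\dot d(0)$. While the sampled sign of $\sigma$ is unchanged, the control differs from the feedback that defines the arc by $O(a_0+1/N)$ in the integral norm. By Gronwall's inequality, the robot stays close to the arc. So the sampled sign changes before the prolonged arc ends. At that moment $\sigma=O(\tau)$, so $\dot d$ is small and the state is close to the above point. This proves the claim. By compactness, common thresholds for $a_0$ and $N$ serve all of $Q_{\rm in}$.

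\emph{Staying in it.} While the state is in $\mathscr N$, Lemma~\ref{l.relay} gives
\[
\dot d=-\gamma(d-d_0)+O(\tau).
\]
For large $N$, this implies that $|\dot d|<\varsigma$, that $\dot d<0$ near $d=d_+$, and that $\dot d>0$ near $d=d_-$. Together with the bounds on $h$ and $\alpha$, this shows that the state never leaves $\mathscr N$. Since $\tau=O((1+t)^{-2})$, integration yields (i). No estimate here depends on the values of the random numbers. \epf

\subsection{Coverage of a Closed Surface}
The proof of (iii) is preceded by three lemmas. A curve on $S$ with arclength $s$ and geodesic curvature $a(s)$ is a solution of the system
\begin{equation}
\label{ideal}
p'=e,\qquad e'=a\,\nu\times e-\ff{p}{e}\,\nu\qquad\text{on }M .
\end{equation}

\begin{lemma}
\label{l.shadow}
Let $a(\cdot)$ be bounded and let $\zeta$ be small. Suppose that on a time interval $[t_0,t_1]$ of bounded length, the robot is in $\mathscr U$,
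\[
|d-d_0|+|\dot d|\le\zeta,\qquad \int_{t_0}^{t_1}\big|\spr{\uu}{\mm\times\ii}-v\,a[v(t-t_0)]\big|\,dt\le\zeta .
\]
Then $(\rr,\ii)$ stays within $O(\zeta)$ of the solution of \eqref{ideal} that starts at $\Pi[\rr(t_0),\ii(t_0)]$ and is run at the speed $v$.
\end{lemma}
\pf The map $\Pi$ is $C^2$ near $M$. So the derivative of $(p,e)=\Pi(\rr,\ii)$ along \eqref{model} is a Lipschitz function of $(\rr,\ii)$, uniformly in $\uu$. At a state in $M$ we have $\mm=\nu$, and this derivative is
\[
\dot p=ve,\qquad \dot e=\uu-\big(\spr{\uu}{\nu}+v\ff{p}{e}\big)\nu=\spr{\uu}{\nu\times e}\,\nu\times e-v\ff{p}{e}\,\nu .
\]
The actual state is within $O(\zeta)$ of its image under $\Pi$. So this image satisfies \eqref{ideal} up to a term with integral $O(\zeta)$. Gronwall's inequality completes the proof. \epf

Put $\ell:=vT=R/2$ and $\overline a:=u_\bot/v$. We decrease $a_0$ so that $\overline a^2+\ff{p}{e}^2<R^{-2}$ on $M$. The \emph{random curve} is the solution of \eqref{ideal} in which $a$ is constant on successive pieces of length $\ell$, with independent values uniform in $[-\overline a,\overline a]$. Its curvature in space is below $1/R$. Its states at $s=0,\ell,2\ell,\dots$ form a Markov chain on $M$, with kernel denoted by $P$. The geodesic flow and the rotation of the fibers preserve the normalized Liouville measure $\mu$. So $\mu$ is preserved by \eqref{ideal} for every $a$, and hence by $P$.

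\begin{lemma}
\label{l.mix}
\begin{enumerate}[{\bf i)}]
\item For any initial state and any $q\in S$, almost surely $p(s)\ne q$ for all $s>0$.
\item For any $\theta>0$ and all large enough $n$, we have $P^n(x,\cdot)\ge(1-\theta)\mu$ for all $x\in M$.
\end{enumerate}
\end{lemma}
\pf Take a solution of \eqref{ideal} on $[0,3\ell]$ with constant $a\in[-\overline a,\overline a]$. Vary the curvature in the direction of a function $f(s)$, keeping the initial state. Let $z\,e+y\,\nu\times e$ be the variation of $p$, and let $\psi\,\nu\times e$ be the covariant variation of $e$. The Jacobi equations are
\[
z'=ay,\qquad y'=\psi-az,\qquad \psi'=f-Ky,\qquad z(0)=y(0)=\psi(0)=0 .
\]
Hence $y''+(K+a^2)y=f$. Since $K+a^2<2R^{-2}$ and $3\ell<\pi R/\sqrt2$, Sturm's comparison theorem gives a positive solution $\phi$ of the homogeneous equation on $[0,3\ell]$. Then
\begin{equation}
\label{wr}
g:=\phi^2(y/\phi)'\qquad\text{satisfies}\qquad g'=\phi f,\quad g(0)=0 .
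\end{equation}

i) For $f\equiv1$, \eqref{wr} gives $y>0$ on $(0,\ell]$. So $(s,a)\mapsto p(s)$ is a local diffeomorphism for $0<s\le\ell$, and only countably many $a$ lead through $q$. Apply this to every piece, conditionally on its initial state.

ii) Take $a=\overline a/2$, and let $f$ be constant on each of the three pieces. Suppose that $z=y=\psi=0$ at $s=3\ell$. Then $y$ and $g$ vanish at both ends, and $\int y\,ds=0$. If $y\not\equiv0$, it takes both signs. So $g$ takes alternating signs at three successive interior points, and $g'=\phi f$ changes sign at least three times. This is impossible. Hence $y\equiv0$ and $f\equiv0$.

Thus the map from the three curvatures to the final state is a local diffeomorphism at $(a,a,a)$, for every initial state $x$. Let $F(x)$ be its value there; $F$ is a $\mu$-preserving homeomorphism of $M$. Write $U(x,r)$ for an open ball in $M$. By the inverse function theorem and compactness, there are $r,c_0>0$ such that
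\begin{equation}
\label{local}
P^3(x,\cdot)\ge c_0\mu\quad\text{on }U(F(x),3r)\qquad\forall x\in M .
\end{equation}

Put $E_0:=\{x\}$, and let $E_{j+1}$ be the open $r$-neighborhood of $F(E_j)$. If $E_{j+1}\ne M$, then by connectedness some point is at distance exactly $r/2$ from $F(E_j)$. The ball of radius $r/2$ about it lies in $E_{j+1}\setminus F(E_j)$. So $\mu(E_{j+1})-\mu(E_j)$ is at least a fixed positive number. Therefore $E_{n_0}=M$ for some $n_0$ independent of $x$. This means that any $x$ and $x'$ are joined by a chain $x=x_0,\dots,x_{n_0}=x'$ with $x_{j+1}\in U(F(x_j),r)$.

Choose $r'\le r$ so that $F$ maps points less than $r'$ apart to points less than $r$ apart. By \eqref{local}, $P^3(x'',\cdot)\ge c_0\mu$ on $U(x_{j+1},r')$ for all $x''\in U(x_j,r')$. Composing these bounds, we get $P^{3n_0}(x,\cdot)\ge c\mu$ on $U(x',r')$, with $c\in(0,1)$ independent of $x$ and $x'$. So the inequality holds on all of $M$.

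Write $P^{3n_0}=c\mu+(1-c)\widetilde P$, where the kernel $\widetilde P$ preserves $\mu$. Then $P^n(x,\cdot)\ge[1-(1-c)^j]\mu$ for $n\ge3n_0j$. \epf

\begin{lemma}
\label{l.hit}
For any $\theta\in(0,1)$, there are $n$ and $\ve_0$ such that for all initial states, all $q\in S$, and all $\ve<\ve_0$, the random curve of length $n\ell$ comes within $\ve$ of $q$ with probability at least $(1-\theta)\,2\ve n\ell/A$.
\end{lemma}
\pf We use the weight known from Tarski's plank problem. The function $\pi^{-1}(1-\varrho^2)^{-1/2}$ of the radius $\varrho$ has integral $1$ over every chord of the unit disk and integral $2$ over the disk. Choose a continuous $w(\varrho)\ge0$ that does not exceed this function, vanishes for $\varrho\ge1$, and has integral at least $2(1-\theta/4)$ over the disk.

Fix a length $\Lambda=n_2\ell$, let the initial state have the law $\mu$, and put
\[
Y:=\frac1\ve\int_0^\Lambda w\Big(\frac{\|p(s)-q\|}{\ve}\Big)ds .
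\]
Each $p(s)$ is uniformly distributed over $S$. So, uniformly in $q$,
\begin{equation}
\label{EY}
\mathbb EY\ge(1-\theta/4-o(1))\,2\ve\Lambda/A .
\end{equation}

Cover the set $\{s\le\Lambda:\|p(s)-q\|\le\ve\}$ by successive \emph{windows} $[s_0,s_0+R)$, each starting at the first point of the set not yet covered. There are at most $\Lambda/R+1$ of them. By the curvature bound,
\[
\spr{p(s_0+s)-p(s_0)}{e(s_0)}\ge R\sin(s/R)>2\ve\qquad\text{for }3\ve\le s\le R .
\]
So only the first $3\ve$ units of a window contribute to $Y$. There the curve is within $O(\ve^2)$ of a straight line. Hence a window contributes at most $1+o(1)$.

Let $\wp_\ve(x,q)$ be the probability that the curve issued from $x$ comes within $\ve$ of $q$ for some $s\in[\ell,\Lambda]$. This function is upper semicontinuous on $M\times S$. By Lemma~\ref{l.mix}~i), it decreases to $0$ as $\ve\downarrow0$. By Dini's theorem, $\sup\wp_\ve\to0$.

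If the first window starts in $[j\ell,(j+1)\ell)$, the second cannot start before $(j+2)\ell$, since $R=2\ell$. By the Markov property at $(j+1)\ell$, the conditional probability of a second window is at most $\sup\wp_\ve$. Therefore
\[
\mathbb EY\le(1+o(1))\;\mathbb P\{\text{there is a window}\}.
\]
With \eqref{EY}, this bounds the hitting probability for the initial law $\mu$. Finally, take $n=n_1+n_2$, where $P^{n_1}(x,\cdot)\ge(1-\theta/4)\mu$ and $n_2\ge(1-\theta/4)n$, and apply the bound to the last $n_2$ pieces. \epf

\noindent{\bf Proof of (iii) in Theorem~\ref{t.react}.}
Consider a block of $n$ consecutive epochs starting at a large time $t'$, with $n$ fixed. On the holds $\spr{\uu}{\mm\times\ii}=u_\bot\xi+O(\tau)$, and the probes take a fraction $O(\tau)$ of the time. By (i) and Lemma~\ref{l.shadow}, the robot stays within $O(t'^{-2})$ of the random curve issued from its projected state and driven by the numbers $\xi$ of the block. These numbers are independent of the past.

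Let $\varphi$ be continuous and let $\theta>0$. By Lemma~\ref{l.mix}~ii), if $n$ is large, then for all late blocks the conditional expectation of the block average of $\varphi(\rr)$ is within $\theta$ of $A^{-1}\int_S\varphi\,dA$. The strong law for bounded martingale differences gives the first claim for this $\varphi$. A countable family dense in $C(Z)$ gives it for all $\varphi$ at once.

To prove \eqref{cover}, fix $\theta<1/4$, take $n$ from Lemma~\ref{l.hit}, and choose a $\theta\ve$-net of $S$ with $O(\ve^{-2})$ points. Start the blocks at the first epoch after $t+\ve^{-3/4}$. On each of them, the deviation from the random curve is $O(\ve^{3/2})\le\theta\ve$. Apply Lemma~\ref{l.hit} with the radius $(1-2\theta)\ve$. Given the past, the robot comes within $(1-\theta)\ve$ of a fixed net point during a block with probability at least $(1-3\theta)\,2\ve vnT/A$. By the union bound,
\[
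\mathbb P\big\{\mathsf T_\ve(t)>\ve^{-3/4}+(n+1)T+s\big\}\le\min\Big\{1;\ \frac{C}{\ve^2}\exp\Big[-(1-3\theta)\frac{2v\ve s}{A}\Big]\Big\}.
\]
Integration over $s\ge0$ gives, uniformly in $t$,
\[
\mathbb E\,\mathsf T_\ve(t)\le\frac{A}{(1-3\theta)v\ve}\ln\frac1\ve+O(\ve^{-1}).
\]
Since $\theta$ is arbitrary, \eqref{cover} follows. \epf

\section{Justification of the Law with the Optimal Order of the Scan Time}
\label{s.pf2}
In this section, the constants in $O(\cdot)$ may depend on $\ell_0,\Delta,n_w$, but not on $J$ or $\tau$. Define maps of $M$ into itself: $P_\vartheta$ rotates $e$ about $\nu$ through $\vartheta$, and $H_s(p,e):=\Pi(p+se,e)$.

On $M$, the left-hand side of \eqref{init} equals $L-d_0$. So \eqref{init} holds with a fixed margin in a neighborhood of $M$, in which we may also assume $|\dot d|\le v/2$. We take $\ell_0$ so small that the states $(p+se,e)$ with $(p,e)\in M$ and $s\le\ell_0$ lie in its interior.

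For fast rounds, we put $\Delta:=(1/R-k_\ast)/6$. We also take $\ell_0$ less than the injectivity radius of $S$ and so small that $\ff{p}{e}$ varies by at most $\Delta$ along any geodesic of length $\ell_0$.

The \emph{base} of an excursion is the image under $\Pi$ of the state after its opening landing.

\begin{lemma}
\label{l.exc}
For small $\tau$, all excursions are safe and have bounded durations. If an excursion has base $x$, then the state after its $j$th letter is within $O(\tau)$ of
\[
H_{s_j}P_{\vartheta_j}\cdots H_{s_1}P_{\vartheta_1}x .
\]
Its passes, if any, stay within $O(\tau)$ of the geodesic of length $\ell_0$ issued from the last of these states, and $|d-d_0|+|\dot d|=O(\tau)$ on them. The bases of consecutive excursions differ by $O(\tau)$.
\end{lemma}
\pf We examine the maneuvers in turn.

\emph{Landing.} Put $c:=\rr+(L-d)\nabla d$ at its start. By Assumption~\ref{a.reg},
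\begin{equation}
\label{ball}
d(\rr')\ge L-\|\rr'-c\|\qquad\forall\rr' .
\end{equation}
Up to $O(\tau)$, the greatest distance from $c$ to $C_1$ is the left-hand side of \eqref{init}, and that to $C_2$ is $L-d_0$. The path lies in the convex hull of the two circles. So under \eqref{init}, it is safe with a margin. It has bounded length and ends within $O(\tau)$ of $M$. If $|\dot d|\le v/2$ at the start, it ends within $O(\tau)$ of $\Pi(\rr,\ii)$, since the circles are run in the same sense.

\emph{Hop.} It follows that a hop started within $O(\tau)$ of $x'\in M$ is safe with a margin and ends within $O(\tau)$ of $H_sx'$. Suppose that the undoing starts within $O(\tau)$ of the final state with the heading reversed. Then its vector $\hat m$ is within $O(\tau)$ of the vector $\hat\nu$ of the landing. So, apart from the probes, its path is the reversed path of the hop moved by a rigid motion $O(\tau)$-close to the identity. Hence it is safe and ends within $O(\tau)$ of $P_\pi x'$.

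\emph{Pivot.} If it starts within $O(\tau)$ of $x'\in M$, the center of its sphere is within $O(\tau)$ of the corresponding point $c$. By \eqref{ball}, $d\ge d_0-O(\tau)$ on the sphere. The pivot ends within $O(\tau)$ of $P_\vartheta x'$.

\emph{Sweep.} Let it start within $O(\tau)$ of $x'\in M$, and let the test be passed. By \eqref{probe} and the choice of $\ell_0$, we have $|\ff{p}{e}|\le1/R-\Delta$ on the geodesic of length $\ell_0$ issued from $x'$. By \eqref{ddot}, in a fixed neighborhood of its states, $\ddot d\,\sgn\dot d(t_k)\le-v^2\Delta/2$ on the holds. While the robot is in this neighborhood, Lemma~\ref{l.relay} gives $\dot d=O(\tau)$, and so $d-d_0=O(\tau)$. Lemma~\ref{l.shadow} with $a=0$ then keeps the robot within $O(\tau)$ of the geodesic, so it does not leave the neighborhood. The second pass follows the reversed geodesic in the same way. Thus the sweep ends within $O(\tau)$ of $x'$.

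An excursion has a bounded number of maneuvers, so these estimates can be composed. The rotations $P_\vartheta$ commute. Therefore steps 2--4 retrace the word and end within $O(\tau)$ of the base. The next landing changes the state by $O(\tau)$. \epf

\noindent{\bf Proof of Theorem~\ref{t.opt}.}
A slow round has $O(J^{3/2})$ excursions and a fast round has $O(J)$. Lemma~\ref{l.exc} gives the claims about safety, durations, and the errors on the passes. It also shows that all bases in a round are within $O(\tau J^{3/2})=O(1/J)$ of the first one, $x$. The maps $P_\vartheta$, $H_s$, and the geodesic flow are Lipschitz. So with an error $O(1/J)$, we may compute as if every base of the round were $x$. It suffices to show that every $q\in S$ is within $O(1/J)$ of the path of the round, and of its passes in case (ii), uniformly in $x$ and $q$.

\emph{The words of $\mathscr W$ end near every point.} The map $V\mapsto\pr(p+V)$ of the tangent plane at $p$ into $S$ has the identity differential at $V=0$. Decreasing $\ell_0$ if necessary, we make it a diffeomorphism of the disk $\|V\|\le\ell_0$ onto its image with distortion as close to $1$ as we wish, for all $p$. In particular, one letter leads from $p$ to any point of $S$ within a fixed distance. Since $S$ is compact and connected, a bounded number of letters lead from any $x$ to any point of $S$.

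Round these letters to $G(n_w,n_w)$, and pad the word with letters $(0,0)$. The end point moves by at most $C_1/n_w$, where $C_1$ does not depend on $n_w$. So for a given $r_1>0$, we can fix $n_w$ such that for every $x$, the end points of the words of $\mathscr W$ form an $r_1$-net of $S$.

\emph{Fast rounds.} Some direction at $q$ has $|\mathbf{II}|\le1/R-6\Delta$. Follow the geodesic in this direction for the length $\ell_0/2$. At its end point, $|\mathbf{II}|\le1/R-5\Delta$ along the geodesic. Some word of $\mathscr W$ ends at a point $p$ within $r_1$ of this end point. By compactness, $r_1$ can be chosen independently of $q$ so that $p$ is joined to $q$ by a geodesic of length less than $\ell_0$ whose initial direction has $|\mathbf{II}|\le1/R-4\Delta$. One of the last letters produces this direction up to $O(1/J)$. For large $J$, the test is then passed, and the first pass comes within $O(1/J)$ of $q$.

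\emph{Slow rounds.} Take $r_1\le\ell_0/8$. Some word of $\mathscr W$ ends at a state $(p,e)$ with $p$ within $r_1$ of a point at intrinsic distance $\ell_0/2$ from $q$. Put $(p_1,e_1):=H_sP_\vartheta(p,e)$ and $\nu_1:=\nu(p_1)$; these are $C^2$ functions of $(\vartheta,s)$. By the choice of $\ell_0$, we have $q=p_1(\vartheta_0,s_0)$ for some $\vartheta_0$ and $s_0\in[\ell_0/4,3\ell_0/4]$.

Let $e_\vartheta$ be the rotated vector $e$. Then
\[
\partial_\vartheta p_1=s\,[\nu(p)\times e_\vartheta+O(s)],\qquad \nu_1\times e_1=\nu(p)\times e_\vartheta+O(s),
\]
with constants that depend only on $S$. So for small $\ell_0$, the function
\[
\Phi(\vartheta,s):=\spr{q-p_1}{\nu_1\times e_1}
\]
vanishes at $(\vartheta_0,s_0)$ and has $|\partial_\vartheta\Phi|\ge\ell_0/8$ there. Its derivatives up to the second order are uniformly bounded.

Round $s_0$ to a grid value $s=s_0+O(J^{-1/2})$. The implicit function theorem gives $\vartheta=\vartheta_0+O(J^{-1/2})$ with $\Phi(\vartheta,s)=0$. For this letter, $\|q-p_1\|=O(J^{-1/2})$. Both points are on $S$, so the component of $q-p_1$ along $\nu_1$ is $O(1/J)$. Hence
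\[
q=p_1+\lambda e_1+O(1/J),\qquad |\lambda|=O(J^{-1/2}).
\]
Rounding $\vartheta$ to the grid preserves this relation.

Let $t$ be the time at which the last hop of the corresponding word ends. Then $q=\rr(t)+\lambda\ii(t)+O(1/J)$. By \eqref{model},
\[
\|\rr(t+\lambda/v)-\rr(t)-\lambda\ii(t)\|\le\lambda^2/(2R)=O(1/J).
\]
The time $t+\lambda/v$ belongs to the same excursion, because the hop is preceded and followed by a pivot. So the robot comes within $O(1/J)$ of $q$. \epf

\section{Illustrative Examples: A Shaft, a Ring, and Convex Bodies}
\label{s.ex}
\subsection{Inner Scan of a Vertical Shaft}
Let $B$ be a vertical circular cylinder of radius $\varrho$, scanned from inside in the layer scenario. Assumption~\ref{a.curv} reads $\varrho-d_+>R$. So the horizontal sections of $Z$ are annuli with inner radius greater than $R$. A disk of radius $R$ fits in such an annulus only if $\varrho-\dsafe>3R$, and so \cite[Theorem~5.1]{MOS16} does not apply to narrower shafts.

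Theorem~\ref{t.react} applies whenever $\varrho-d_0>R$, which is the strict form of the necessary condition in \cite[Lemma~3.1]{MOS16}. The admitted initial states include all horizontal states close enough to horizontal circling in the interior of $Z$.

\subsection{Outer Scan of a Ring}
Let $D$ be the solid torus with core radius $\varrho_1$ and tube radius $\varrho_2<\varrho_1$. Then we can take $L=\varrho_1-\varrho_2$. The principal curvatures of the equidistant surface are
\[
\frac1{\varrho_2+d},\qquad \frac{\cos\phi}{\varrho_1+(\varrho_2+d)\cos\phi},
\]
where $\phi$ is the angle along the meridian. So Theorem~\ref{t.react} applies if $R<\min\{\varrho_2+d_-;\ \varrho_1-\varrho_2-d_+\}$ and the initial state satisfies Assumption~\ref{a.in}.

Apart from \eqref{init} and the absence of roll, Theorem~\ref{t.opt} needs only $R<\varrho_1-\varrho_2-d_0$. This inequality implies $Rk_\ast<1$. So the whole ring is scanned in time $O(1/\ve)$ even if the robot is unable to circle its tube at the distance $d_0$.

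\subsection{Outer Scan of a Convex Body}
If $D$ is convex, Assumption~\ref{a.reg} holds with arbitrarily large $L$. For large $L$, \eqref{init} is implied by
\[
d>\dsafe+R\Big(1-\sqrt{1-\dot d^2/v^2}\Big).
\]
This holds for every heading if $d>\dsafe+R$.

Let $\varrho_\ast$ be the minimum over $B$ of the larger principal radius of curvature. Then $k_\ast=1/(\varrho_\ast+d_0)$. By Lemma~\ref{l.lower} and Theorem~\ref{t.opt}, the least duration of a safe $\ve$-scan from such a state has order $\ve^{-1}$ if $R<\varrho_\ast+d_0$, and order $\ve^{-3/2}$ if $R>\varrho_\ast+d_0$. In both cases, this order is attained by a non-rolling robot that measures only its distance to the body.

\end{document}
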